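# A SHORT PROOF OF THE RESIDUAL BOUNDS FOR INEXACT FOM AND GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van den Eshof and Sleijpen bounded the distance between the residuals computed by inexact FOM and GMRES and those of the exact methods, for errors in the matrix-vector products that leave the Arnoldi basis unchanged. We give a short, self-contained proof of their theorem under the same restriction. One elementary inequality yields both parts of the theorem, as well as their bounds on the residual gap for arbitrary errors. For GMRES, an exchange of the lengths of the two residuals replaces the perturbation theory of orthogonal projections. The argument also removes one term from the GMRES bound, and the resulting bound is attained. Finally, we shorten the proof of their corresponding theorem for Chebyshev iteration with a positive definite matrix. Exact arithmetic is assumed apart from the errors in the products.

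## 1. Introduction

In some linear systems the product of the matrix with a vector is available only approximately, at a cost that grows with the requested accuracy. Bouras and Frayssé [2] found experimentally that GMRES tolerates errors that grow as the residual decreases. Simoncini and Szyld [8] and van den Eshof and Sleijpen [10] analyzed this *relaxation strategy*.

The analysis in [10] has two parts. The first bounds the *residual gap*, the difference between the computed and the true residual. The second compares the computed residual with that of the exact method. For FOM and GMRES these parts are the estimates (7.6)–(7.7) and Theorem 7.1 of [10]. We regard the latter as the main theorem, and we prove both.

The only earlier proof of Theorem 7.1 that we know is the original one. It has two ingredients.

The first is a bound on the coordinates of the iterates [10, Lemma 3.1], [8, Lemma 5.1]. In [10] it is derived from formulas for the residuals in terms of a left null vector of the Hessenberg matrix. Short proofs for GMRES are given by Gratton, Simon, Titley-Peloquin, and Toint [5, Appendix A.2] and by Herbst and Sun [6, Lemma 3.2].

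The second, needed for GMRES, is Wedin's perturbation argument for least squares residuals [11], [7, Theorem 19.1]. It splits a difference of orthogonal projections into two terms and estimates them separately. It relies on the theorem that $\|Q(I-Q')\|=\|(I-Q)Q'\|$ for orthogonal projections of equal rank [9]. The simplified projector estimate of Drineas and Ipsen [3, Theorem 2.1] also relies on this theorem.

We keep one idea from [10, 5]: an earlier iterate can be subtracted without changing a later coordinate. We apply it to an arbitrary vector instead of to the iterate alone. The second ingredient then becomes unnecessary, because the distance between the two GMRES residuals is bounded by the error that the products make on a single, suitably chosen vector. No result from the literature is used in the proofs.

In Section 2 we prove the basic inequality and bound the residual gap. Section 3 contains the proof of the main theorem and its sharpening. Chebyshev iteration is treated independently in Section 4, and we conclude in Section 5.

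## 2. Inexact FOM and GMRES

We consider $\mathbf A\mathbf x=\mathbf b$ with $\|\mathbf b\|=1$ and initial guess zero. All norms are 2-norms, and $e_j$ is the $j$-th standard basis vector. A bar marks a quantity of the exact method and never denotes conjugation.

Fix $k\ge1$. After $k$ steps the inexact Arnoldi method gives

$$\mathbf A\mathbf V_k+\mathbf F=\mathbf V_{k+1}\underline T,\qquad \mathbf V_ke_1=\mathbf b. \tag{2.1}$$

The columns of $\mathbf V_{k+1}$ are orthonormal, and $\mathbf V_k$ consists of the first $k$ of them. The matrix $\mathbf F=[\mathbf f_0,\dots,\mathbf f_{k-1}]$ holds the errors in the products, with $\|\mathbf f_j\|\le\eta_j\|\mathbf A\|$. The matrix $\underline T$ is $k+1$ by $k$ upper Hessenberg and, as in [10], is assumed to have rank $k$. Thus $\|z\|\le\|\underline T^\dagger\|\,\|\underline Tz\|$ for all $z\in\mathbb C^k$. We put

$$\kappa\equiv\|\mathbf A\|\,\|\underline T^\dagger\|.$$

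For $0\le j\le k$, let $y_j\in\mathbb C^k$ minimize $\|e_1-\underline Ty\|$ among the vectors whose last $k-j$ components vanish. The iterate and the computed residual of inexact GMRES are

$$\mathbf x_j^{\rm G}=\mathbf V_ky_j,\qquad \mathbf r_j^{\rm G}=\mathbf V_{k+1}t_j,\qquad\text{where}\quad t_j\equiv e_1-\underline Ty_j .$$

We write $\rho_j\equiv\|t_j\|=\|\mathbf r_j^{\rm G}\|$.

Let $T$ be $\underline T$ without its last row. If $T$ is invertible, inexact FOM is defined by

$$y^{\rm F}=T^{-1}e_1,\qquad \mathbf x_k^{\rm F}=\mathbf V_ky^{\rm F},\qquad \mathbf r_k^{\rm F}=\mathbf V_{k+1}(e_1-\underline Ty^{\rm F}).$$

Note that $\mathbf V_k^*\mathbf r_k^{\rm F}=0$.

The following lemma bounds the effect of the errors on any vector.

**Lemma 2.1.** *Let $z\in\mathbb C^k$, $\mu\in\mathbb C$, and $s\equiv\mu e_1-\underline Tz$. Then*

$$\|\mathbf Fz\|\le\kappa\sum_{j=0}^{k-1}\eta_j\,\|\mu t_j-s\|. \tag{2.2}$$

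*Proof.* For $j<k$ we have $e_{j+1}^*y_j=0$ and $\underline T(z-\mu y_j)=\mu t_j-s$. Hence

$$|e_{j+1}^*z|\le\|z-\mu y_j\|\le\|\underline T^\dagger\|\,\|\mu t_j-s\|.$$

Multiply by $\|\mathbf f_j\|\le\eta_j\|\mathbf A\|$ and sum over $j$. ∎

### 2.1. The residual gap

By (2.1), every $y\in\mathbb C^k$ satisfies

$$\mathbf b-\mathbf A\mathbf V_ky=\mathbf V_{k+1}(e_1-\underline Ty)+\mathbf Fy. \tag{2.3}$$

So the norm of the residual gap is $\|\mathbf Fy\|$, and Lemma 2.1 applies with $\mu=1$. For FOM, the triangle inequality gives

$$\|\mathbf r_k^{\rm F}-(\mathbf b-\mathbf A\mathbf x_k^{\rm F})\|=\|\mathbf Fy^{\rm F}\|\le\kappa\sum_{j=0}^{k-1}\eta_j\,(\rho_j+\|\mathbf r_k^{\rm F}\|). \tag{2.4}$$

For GMRES, $t_j-t_k$ lies in the range of $\underline T$ and is therefore orthogonal to $t_k$. Hence $\|t_j-t_k\|\le\rho_j$, and

$$\|\mathbf r_k^{\rm G}-(\mathbf b-\mathbf A\mathbf x_k^{\rm G})\|=\|\mathbf Fy_k\|\le\kappa\sum_{j=0}^{k-1}\eta_j\,\rho_j. \tag{2.5}$$

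These are the bounds (7.6) and (7.7) of [10]. They require no structure in $\mathbf F$.

## 3. The behavior of the computed residuals

In this section we make the assumption of [10, (7.10)]:

$$\mathbf F=\mathbf V_{k+1}\underline E,\qquad \underline E\ \text{ upper Hessenberg}. \tag{3.1}$$

With $\underline H\equiv\underline T-\underline E$, equation (2.1) becomes the exact Arnoldi relation $\mathbf A\mathbf V_k=\mathbf V_{k+1}\underline H$. The residual of exact GMRES is therefore

$$\overline{\mathbf r}_k^{\rm G}=\mathbf V_{k+1}\bar t,\qquad \bar t\equiv e_1-\underline H\,\underline H^\dagger e_1 .$$

Let $H=\mathbf V_k^*\mathbf A\mathbf V_k$ be $\underline H$ without its last row. If $H$ is invertible, the residual of exact FOM is

$$\overline{\mathbf r}_k^{\rm F}=(\mathbf I-\mathbf P)\mathbf b,\qquad \mathbf P\equiv\mathbf A\mathbf V_kH^{-1}\mathbf V_k^*=\mathbf V_{k+1}\underline HH^{-1}\mathbf V_k^* .$$

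**Theorem 3.1** (van den Eshof and Sleijpen [10, Theorem 7.1]). *Assume (2.1) with $\underline T$ of rank $k$, and assume (3.1). If $T$ and $H$ are invertible, then*

$$\|\overline{\mathbf r}_k^{\rm F}-\mathbf r_k^{\rm F}\|\le\|\mathbf I-\mathbf P\|\,\kappa\sum_{j=0}^{k-1}\eta_j\,(\|\mathbf r_j^{\rm G}\|+\|\mathbf r_k^{\rm F}\|). \tag{3.2}$$

*Whether or not they are invertible,*

$$\|\overline{\mathbf r}_k^{\rm G}-\mathbf r_k^{\rm G}\|\le\kappa\sum_{j=0}^{k-1}\eta_j\,(\|\mathbf r_j^{\rm G}\|+\|\mathbf r_k^{\rm G}\|). \tag{3.3}$$

*Proof.* For FOM, apply $\mathbf I-\mathbf P$ to (2.3) with $y=y^{\rm F}$. Since $\mathbf P\mathbf A\mathbf V_k=\mathbf A\mathbf V_k$ and $\mathbf P\mathbf r_k^{\rm F}=0$, we get $\overline{\mathbf r}_k^{\rm F}-\mathbf r_k^{\rm F}=(\mathbf I-\mathbf P)\mathbf Fy^{\rm F}$. Now (2.4) gives (3.2).

For GMRES, write $t_k=\rho u$ and $\bar t=\bar\rho\,\bar u$, where $\rho=\rho_k$, $\bar\rho=\|\bar t\|$, and $u,\bar u$ are unit vectors with $u^*\underline T=0$ and $\bar u^*\underline H=0$. (If a residual vanishes, take any unit left null vector of the corresponding matrix.) Then

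$$u^*e_1=\rho,\qquad \bar u^*e_1=\bar\rho,\qquad \bar u^*\underline T=\bar u^*\underline E .$$

Exchanging the lengths of two vectors does not change their distance:

$$\delta\equiv\|\overline{\mathbf r}_k^{\rm G}-\mathbf r_k^{\rm G}\|=\|\bar\rho\,\bar u-\rho u\|=\|\bar\rho\,u-\rho\bar u\|, \tag{3.4}$$

since both of the last two norms have square $\rho^2+\bar\rho^2-2\rho\bar\rho\operatorname{Re}(u^*\bar u)$.

Choose a unit vector $w$ with $\bar\rho\,u-\rho\bar u=\delta w$, and put $\mu\equiv u^*w$. The vector $\mu e_1-\rho w$ is orthogonal to $u$. Because $\underline T$ has rank $k$, its range is all of $u^\perp$, so $\mu e_1-\rho w=\underline Tz$ for some $z$. Therefore

$$\delta=(\bar\rho\,u-\rho\bar u)^*w=\bar u^*(\mu e_1-\rho w)=\bar u^*\underline Tz=\bar u^*\underline Ez\le\|\mathbf Fz\|.$$

Lemma 2.1 with $s=\rho w$ yields

$$\delta\le\kappa\sum_{j=0}^{k-1}\eta_j\,\|\mu t_j-\rho w\|. \tag{3.5}$$

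As $|\mu|\le1$, we have $\|\mu t_j-\rho w\|\le\rho_j+\rho_k$, which proves (3.3). ∎

The triangle inequality in the last line can be improved.

**Corollary 3.2.** *Assume (2.1) with $\underline T$ of rank $k$, and assume (3.1). Then*

$$\|\overline{\mathbf r}_k^{\rm G}-\mathbf r_k^{\rm G}\|\le\kappa\sum_{j=0}^{k-1}\eta_j\,\|\mathbf r_j^{\rm G}\|. \tag{3.6}$$

*For every $k$ there is an example in which both sides are equal and nonzero.*

*Proof.* We have $u^*t_j=u^*e_1=\rho$. Thus $t_j=\rho u+p$ and $w=\mu u+q$ with $p,q\perp u$. By the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$\|\mu t_j-\rho w\|=\|\mu p-\rho q\|\le|\mu|\,\|p\|+\|q\|\,\rho\le\|w\|\,\|t_j\|=\rho_j .$$

Inserting this in (3.5) gives (3.6).

For the example, take $\mathbf A$ of order $k+1$ with $\mathbf Ae_j=2e_{j+1}$ for $j<k$, $\mathbf Ae_k=e_{k+1}$, and $\mathbf Ae_{k+1}=e_1$. Let $\mathbf b=e_1$. Perturb only the last product, with $\mathbf f_{k-1}=\theta e_1$ and $0<\theta\le1$. Set $\eta_{k-1}=\theta/\|\mathbf A\|$ and the other $\eta_j$ to zero.

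Then $\mathbf V_{k+1}=\mathbf I$, and $\underline T$ has the orthogonal columns $2e_2,\dots,2e_k,\ e_{k+1}+\theta e_1$. Hence $\|\underline T^\dagger\|=(1+\theta^2)^{-1/2}$, $\rho_{k-1}=1$, and $\overline{\mathbf r}_k^{\rm G}=e_1$. The difference $\overline{\mathbf r}_k^{\rm G}-\mathbf r_k^{\rm G}$ is the orthogonal projection of $e_1$ on the last column of $\underline T$. Both sides of (3.6) equal $\theta(1+\theta^2)^{-1/2}$. ∎

### 3.1. Discussion

Identity (3.4) is classical. It is the symmetry lemma associated with inversion in a sphere; see, e.g., [1, Chapter 1]. To our knowledge, its use here and the bound (3.6) are new. The FOM identity in the proof is the one in [10], so for FOM and for the gap the saving lies only in Lemma 2.1, which avoids explicit formulas for the residuals. For GMRES the argument is different. It uses that $\underline T$ has exactly one more row than columns, so that its range is a hyperplane.

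The bounds (2.5) and (3.6) coincide. With the relaxation strategy $\eta_j=\varepsilon/\rho_j$, the computed GMRES residual is within $\varepsilon k\kappa$ of the true residual. Under (3.1) it is also within $\varepsilon k\kappa$ of the residual of exact GMRES.

One point in the statement of [10, Theorem 7.1] needs care. The projection is introduced there through the matrix $(\mathbf A+\mathbf F\mathbf V_k^*)\mathbf V_k$, but the displayed formula for it and the proof use the projection onto the range of $\mathbf A\mathbf V_k$, which is our $\mathbf P$. Only the latter reading is correct. To see this, take

$$k=1,\qquad \mathbf A=\begin{bmatrix}\theta&1\\1&0\end{bmatrix},\qquad \mathbf b=e_1,\qquad \mathbf f_0=(1-\theta)e_1,\qquad \eta_0=\|\mathbf f_0\|/\|\mathbf A\|.$$

As $\theta\downarrow0$, the left side of (3.2) is $1/\theta-1$. With the other projection the right side would remain bounded.

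## 4. Inexact Chebyshev iteration

The counterpart of Theorem 3.1 for Chebyshev iteration also has a short proof. Let $\mathbf A$ be Hermitian positive definite with extreme eigenvalues $\lambda_{\min}<\lambda_{\max}$, and put

$$\mathcal C\equiv\frac{\lambda_{\max}}{\lambda_{\min}},\qquad \alpha\equiv\frac2{\lambda_{\max}-\lambda_{\min}},\qquad \beta\equiv\frac{\lambda_{\max}+\lambda_{\min}}{\lambda_{\max}-\lambda_{\min}},\qquad \mathbf B\equiv\beta\mathbf I-\alpha\mathbf A .$$

Then $\|\mathbf B\|\le1$ and $\alpha\lambda_{\min}=\beta-1$.

Define $\tau_0=1$, $\tau_1=\beta$, and $\tau_{j+1}=2\beta\tau_j-\tau_{j-1}$. These numbers are positive, and they are the $|\gamma_j|$ of [10, Section 5]. With an error $\mathbf g_j$ in the product $\mathbf A\mathbf r_j$, the computed residuals [10, (5.3)] satisfy $\mathbf r_0=\mathbf b$ and

$$\tau_1\mathbf r_1=\mathbf B\mathbf r_0-\alpha\mathbf g_0,\qquad \tau_{j+1}\mathbf r_{j+1}=2\tau_j(\mathbf B\mathbf r_j-\alpha\mathbf g_j)-\tau_{j-1}\mathbf r_{j-1}\quad(j\ge1). \tag{4.1}$$

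The relaxation strategy $\eta_j=\varepsilon/\|\mathbf r_j\|$ amounts to $\|\mathbf g_j\|\le\varepsilon\|\mathbf A\|$.

**Theorem 4.1** (van den Eshof and Sleijpen [10, Theorem 5.2]). *Let $\mathbf A$ be as above. Let $\mathbf r_k$ satisfy (4.1) with all $\|\mathbf g_j\|\le\varepsilon\|\mathbf A\|$, and let $\overline{\mathbf r}_k$ satisfy it with all $\mathbf g_j=0$. Then*

$$\|\overline{\mathbf r}_k-\mathbf r_k\|\le\varepsilon\,\mathcal C\,(1-\tau_k^{-1}).$$

*Proof.* The matrix $\mathbf U\equiv\mathbf B+i(\mathbf I-\mathbf B^2)^{1/2}$ is unitary, and $\mathbf U+\mathbf U^*=2\mathbf B$. Put $\mathbf d_j\equiv\tau_j(\overline{\mathbf r}_j-\mathbf r_j)$ and $\mathbf s_j\equiv\mathbf d_{j+1}-\mathbf U\mathbf d_j$. Then $\mathbf d_0=0$, and (4.1) gives

$$\mathbf s_0=\alpha\mathbf g_0,\qquad \mathbf s_j=\mathbf U^*\mathbf s_{j-1}+2\alpha\tau_j\mathbf g_j\quad(j\ge1).$$

We have $\alpha\|\mathbf g_j\|\le\varepsilon\mathcal C(\beta-1)$, while

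$$\beta-1=\tau_1-\tau_0,\qquad 2(\beta-1)\tau_j=(\tau_{j+1}-\tau_j)-(\tau_j-\tau_{j-1}).$$

By induction, $\|\mathbf s_j\|\le\varepsilon\mathcal C(\tau_{j+1}-\tau_j)$. Summing $\|\mathbf d_{j+1}\|\le\|\mathbf d_j\|+\|\mathbf s_j\|$ gives $\|\mathbf d_k\|\le\varepsilon\mathcal C(\tau_k-1)$. Divide by $\tau_k$. ∎

### 4.1. Discussion

The proof in [10] solves the recurrence with Chebyshev polynomials of the second kind, as in the work of Golub and Overton [4]. It then identifies the worst perturbation and evaluates its effect through an auxiliary Chebyshev iteration. The proof above replaces these steps by two telescoping sums. Writing a Hermitian contraction as the mean of a unitary matrix and its adjoint is a standard device.

## 5. Conclusions and outlook

The gap bounds for inexact FOM and GMRES and both parts of [10, Theorem 7.1] follow from Lemma 2.1, each with a suitable choice of the vector $z$. For GMRES this choice also gives the attained bound (3.6).

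As in [10], the comparison with exact FOM and GMRES requires the structure (3.1), and the constant $\kappa$ depends on the computed Hessenberg matrix. We have not addressed the speed of convergence under errors that change the Arnoldi basis.
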